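# Sharp Constants in Robust Uniformity Testing via a Kinked Huber Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Price showed that a statistic built from the Huber loss tests uniformity on $m$ elements with $n=(1+o(1))\sqrt{m\log(1/\delta)}/\varepsilon^2$ samples. Their samples are clean, although Huber's loss was designed for contaminated data. We ask which statistic is best when an adversary may inspect the samples and replace $k$ of them. The cost of such corruption was previously known only up to constant factors, and for constant $\delta$.

We find the sharp constants as $m\to\infty$ and $\varepsilon,\delta\to0$, with lower bounds against all testers. For $n\ll m/\varepsilon^2$, the optimal statistic is quadratic in the middle and linear in the tails, but unlike the Huber loss its slope jumps where the pieces meet. The quadratic part disappears at a finite level of corruption: for $m\ll n\ll m/\varepsilon^2$, the empirical TV tester has the optimal constant once $k\ge(0.3205\ldots)\sqrt{n\log(1/\delta)}$. We also find the exact error exponent and breakdown point for $n=\Theta(m/\varepsilon^2)$, and the sharp constant for $n\gg m/\varepsilon^2$.

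## 1 Introduction

In uniformity testing [GR11, BFR+00] we receive $n$ samples from a distribution on $[m]$. We must decide, with failure probability at most $\delta$, whether it is the uniform distribution $p$ or some $q$ at total variation (TV) distance at least $\varepsilon$ from $p$. Writing $L=\log(1/\delta)$, this takes $\Theta((\sqrt{mL}+L)/\varepsilon^2)$ samples [Pan08, DGPP18].

The standard testers accept when a *separable* statistic $S=\sum_j f(Y_j)$ is below a threshold, where $Y_j$ is the number of samples in bin $j$. Let $\lambda=n/m$. The collisions tester uses $f(y)=(y-\lambda)^2$, and the TV tester uses $f(y)=|y-\lambda|$. Gupta and Price [GP22] showed that the first has the better variance and the second the better tails. They obtained both properties from $f(y)=h_\beta(y-\lambda)$, where the Huber loss $h_\beta(x)$ is $x^2$ for $|x|\le\beta$ and $2\beta|x|-\beta^2$ otherwise. In the *sublinear regime* $n\ll m/\varepsilon^2$, their tester has $C_1=1$ in

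$$n=(C_1+o(1))\frac{\sqrt{mL}}{\varepsilon^2}.\tag{1}$$

In that analysis the linear tails serve to control a moment generating function, and a wide range of $\beta$ works equally well. Huber [Hub64] introduced them to limit the effect of bad data. This suggests a question: *if some of the samples really are corrupted, is the Huber statistic the optimal uniformity tester?*

We use the strong contamination model. An adversary who knows the tester, but not its coins, sees the $n$ samples and replaces at most $k$ of them. The tester knows $k$. Let $\varepsilon^*=\varepsilon^*(n,m,k,\delta)$ be the infimum of the distances at which some tester has failure probability at most $\delta$ against every such adversary. For constant $\delta$, Acharya, Sun and Zhang [ASZ21] proved that

$$\varepsilon^*=\Theta\left(\frac{m^{1/4}}{\sqrt n}+\frac kn+\frac{\sqrt{mk}}{n}+\frac{m^{1/4}\sqrt k}{n^{3/4}}\right),$$

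and that the TV tester attains this order. So our question is one about constants. Figure 1 gives the answer in one regime.

| $\kappa=k/\sqrt{nL}$ | Optimal statistic | Optimal $C_1$ |
|---|---|---|
| $\kappa\to0$ | Huber | $1$ |
| $0<\kappa<0.3205\ldots$ | Kinked Huber (new) | between $1$ and $2/\sqrt{\pi-2}$ |
| $\kappa\ge0.3205\ldots$ | TV | $\sqrt{\pi-2}+\sqrt{2\pi}\,\kappa$ |

*Figure 1: The best tester under $k$ corruptions, for $m\ll n\ll m/\varepsilon^2$.*

All asymptotic statements refer to sequences of parameters with $m\to\infty$ and, where $\delta$ is given, $\delta\to0$. We write $x\ll y$ for $x=o(y)$ and $x\lesssim y$ for $x=O(y)$.

**Designing a robust tester.** We first estimate the performance of a given $f$ heuristically, and then optimize the estimate. The theorems show that the outcome is exact.

**Step 1: Charge for sensitivity.** Let $Z\sim\mathrm{Poi}(\lambda)$ and $\Delta f(y)=f(y+1)-f(y)$. Define

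$$V(f)=\min_{c\in\mathbb R}\mathrm{Var}[f(Z)-cZ],\qquad s(f)=\sup_y\Delta f(y)-\inf_y\Delta f(y).$$

The means of $S$ under $p$ and under $q_j=(1\pm2\varepsilon)/m$ each lie about $\frac{n^2\varepsilon^2}{m}\mathbb E[\Delta^2f(Z)]$ from their midpoint. With Gaussian tails, chance moves $S$ by up to $\sqrt{2mL\,V(f)}$. Each replaced sample moves it by at most $s(f)$. So we expect success once $n^2\varepsilon^2/m$ exceeds

$$R(f):=\frac{\sqrt{2mL\,V(f)}+k\,s(f)}{\mathbb E[\Delta^2f(Z)]}.$$

**Step 2: Optimize the tradeoff.** Let $R^*$ be the infimum of $R(f)$ over all $f$ with $s(f)<\infty$ and positive denominator. Call $f$ *kinked Huber* if it is convex, agrees with a quadratic on a possibly empty interval $y_-<y<y_+$, and is affine on $y\le y_-$ and on $y\ge y_+$. The slopes need not match where the pieces meet. For $k>0$ the infimum is attained by such a function. No tester, separable or not, does better.

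**Theorem 1.1 (Sublinear regime).** *Define $\varepsilon_0$ by $n^2\varepsilon_0^2/m=R^*$. If $\varepsilon_0\ll1$ and $n/m\ll1/\varepsilon_0^2$, then $\varepsilon^*=(1+o(1))\varepsilon_0$, and a kinked Huber statistic achieves this.*

The strength of the adversary is measured by

$$\kappa:=\frac{k}{\sqrt{nL\min(1,\lambda)}}.$$

**Corollary 1.2.** *In the setting of Theorem 1.1, the following hold at $\varepsilon=\varepsilon^*$.*

1. *If $\kappa\ll1$, then (1) holds with $C_1=1$, and a Huber statistic achieves it.*
2. *If $\kappa\gg1$, then $k/n=(1+o(1))\,\varepsilon^2\lambda\Pr[Z=\lfloor\lambda\rfloor]$, and $f(y)=|y-\lceil\lambda\rceil|$ achieves it.*
3. *If $n\ll m$, then for every $k$ the TV statistic is optimal, and*
$$n=(1+o(1))\frac{\sqrt m}{2\varepsilon^2}\left(\sqrt L+\sqrt{L+4k\varepsilon^2}\right).$$

Item 2 gives the breakdown point, the largest fraction of corruptions that can be tolerated. For $n=m$ it is $\varepsilon^2/e$. The center of the absolute value should be rounded up: at $n=1.5m$, the usual TV statistic has $R(f)=(6/5+o(1))R^*$ in this range.

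**From Huber to TV.** For $n\gg m$ the optimum is explicit. Let $G\sim N(0,1)$. For $b\ge0$ define

$$v_b=\frac{\mathbb E[(G^2-b^2)1_{G>b}]}{\mathbb E[(G-b)_+]},\qquad g_b(x)=\begin{cases}x^2&|x|\le b,\\ b^2+v_b(|x|-b)&|x|>b.\end{cases}$$

The Huber loss would continue with slope $2b$, whereas $v_b>2b$. Let $D_b$ be the standard deviation of $g_b(G)$, and let $W_b=\mathbb E[(G-b)_+^2(G+b-v_b)]$.

**Theorem 1.3 (Phase transition).** *Let $n\gg m\gg L$, and let $k/\sqrt{nL}\to\kappa\in(0,\infty)$. Set*

$$\kappa_*=\frac{4-\pi}{\sqrt{2\pi(\pi-2)}}=0.3205\ldots$$

*Then (1) holds at $\varepsilon=\varepsilon^*$ with the following constant.*

1. *If $\kappa\ge\kappa_*$, then $C_1=\sqrt{\pi-2}+\sqrt{2\pi}\,\kappa$, and the TV statistic achieves it.*
2. *If $\kappa<\kappa_*$, then $\kappa=\sqrt2\,W_b/D_b$ for some $b>0$, and $C_1=\sqrt2/D_b$. This is achieved by $f(y)=g_b((y-\lambda)/\sqrt\lambda)$. The TV tester has a strictly larger constant, and so does the Huber tester for every fixed $\beta/\sqrt\lambda$.*

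In this regime the TV statistic loses at most a factor $\sqrt{\pi-2}\approx1.07$. One would expect that loss to fade as $\kappa\to\infty$. In fact it is already zero at $\kappa_*$.

**Beyond the sublinear regime.** The regime $n=\Theta(m/\varepsilon^2)$ was not analyzed in [GP22]. Here the Gaussian approximation to $S$ no longer gives the error probability. Define

$$J(a,\rho)=\sup_{r,g}\left\{-(1-r)\log\mathbb E e^{rg(G)}-r\log\mathbb E e^{-(1-r)g(G+a)}-4r(1-r)\rho\,\mathrm{Lip}(g)\right\},\tag{2}$$

where $0<r<1$ and $g$ ranges over even Lipschitz functions. Let

$$\rho_*(a)=\tfrac14\left(\mathbb E|G+a|-\mathbb E|G|\right).$$

**Theorem 1.4 (Linear regime).** *Let $\varepsilon\ll1$, $2\varepsilon\sqrt{n/m}\to a\in(0,\infty)$ and $k/\sqrt{nm}\to\rho\in[0,\infty)$.*

1. *If $\rho>\rho_*(a)$, every tester has failure probability at least $1/8-o(1)$.*
2. *If $\rho<\rho_*(a)$, then $J(a,\rho)>0$ and the optimal failure probability is $e^{-(J(a,\rho)+o(1))m}$.*

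*In the second case the optimum is achieved by $f(y)=g((y-\lambda)/\sqrt\lambda)$, where $g$ is even and convex, equals $\log\cosh(ax)$ on an interval $[-b,b]$, and is affine on either side. We have $b=\infty$ for $\rho=0$. For all $\rho$ close enough to $\rho_*(a)$ we have $b=0$, which is the TV statistic.*

With still more samples, the TV statistic is optimal for every $k$.

**Theorem 1.5 (Superlinear regime).** *Let $\varepsilon_0=2k/n+\sqrt{2L/n}$. If $\varepsilon_0\ll1$ and $n/m\gg1/\varepsilon_0^2$, then $\varepsilon^*=(1+o(1))\varepsilon_0$, and the TV statistic achieves this.*

### 1.1 Related work

For clean samples, Huang and Meyn [HM13] found the sharp error exponent for $n\ll m$ and constant $\varepsilon$. Gupta and Price [GP22] treated $\varepsilon\ll1$, and their normalized variance is the $k=0$ case of our $R(f)$, up to squaring and scaling. Kipnis [Kip23, Kip26] found the limiting minimax risk when that limit is a nonzero constant. Dang, McKelvie, Valiant and Wang [DMVW23] chose a separable statistic by optimizing its Chernoff bounds, which leads to statistics of log-cosh type. Formula (2) adds an adversary to that approach. Our theorems include $k=0$, but their purpose is the case $k>0$, which these papers do not consider.

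The closest work on corrupted samples is [ASZ21]. Its upper bound uses the low sensitivity of the TV statistic, and its lower bound couples the uniform distribution to Paninski's mixture [Pan08]. We use both ideas. To get sharp constants, we optimize the statistic and tilt both hypotheses before coupling them. Rates under contamination have also been studied for Gaussian mean testing [CHL+23] and for simple hypotheses [VPJ26].

Minimizing variance subject to a bound on sensitivity goes back to Hampel [Ham74]. Clipped likelihood ratios appear in robust testing [Hub65] and private testing [CKM+19]. Those statistics sum over samples. Ours sums over bins, so the constraint falls on the slope of $f$.

On a fixed alphabet, adversarial error exponents are given by a combination of relative entropy and transport cost [BT14, TMB18]. See [DM22] for the duality between such combinations and Lipschitz test functions. We apply this point of view to the law of a bin count.

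### 1.2 Future work

Our results need $\varepsilon\to0$. For constant $\varepsilon$, the balanced alternative need not be the hardest one, so a further optimization is required.

Our tester also knows $k$, and its adversary sees the whole sample. It would be interesting to find the constants when $k$ is unknown, or when corruptions occur at random times and cannot depend on future samples.

## 2 Proof Overview

### 2.1 The optimal statistic

Let $P=\mathrm{Poi}(\lambda)$, and let $Q$ be the equal mixture of $\mathrm{Poi}(\lambda(1\pm2\varepsilon))$. In the sublinear regime,

$$Q\approx P\cdot(1+2\varepsilon^2\chi),\qquad\chi(y):=(y-\lambda)^2-y.$$

The optimality condition for $R$ splits this quadratic as $\chi=f+\eta$, where $f$ is the optimal statistic. The residual $\eta$ describes the adversary's attack, and $f$ must have extreme slope wherever the attack moves mass. Convexity of $\chi$ confines the attack to the two tails. This gives the kinked Huber shape.

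### 2.2 Upper and lower bounds

Since $f$ is convex, majorization reduces soundness to nearly uniform alternatives, as in [DGPP18, GP22]. We subtract from $f$ its projection onto affine functions. This does not change the tester, and it removes the extra variance caused by Poissonization. A direct coupling then replaces the contour integrals used for depoissonization in [HM13, GP22].

The same splitting gives the lower bound. With probability somewhat above $\delta$, the bin counts under $p$ look like draws from $P\cdot(1+\varepsilon^2f)$. With a similar probability, the counts under the alternative look like draws from $Q-\varepsilon^2fP$. These laws differ by about $2\varepsilon^2\eta P$, and the optimality condition says that $2k$ replacements remove this difference. The adversary makes $k$ of them on each side.

### 2.3 Organization of the Appendix

Appendix A minimizes $R$. Appendix B collects the general tools for upper and lower bounds. Appendix C proves Theorem 1.1, Corollary 1.2 and Theorem 1.3. Appendices D and E prove Theorems 1.4 and 1.5.

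## References

- [ASZ21] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. arXiv:2104.10740.
- [BFR+00] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. FOCS 2000.
- [BT14] M. Barni, B. Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. arXiv:1407.3704.
- [Bur79] M. Burnashev. On the minimax detection of an inaccurately known signal in a white Gaussian noise background. Theory Probab. Appl., 1979.
- [CHL+23] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273.
- [CKM+19] C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC 2019.
- [DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP 2018; arXiv:1708.02728.
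- [DM22] P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. ESAIM: COCV, 2022.
- [DMVW23] T. Dang, W. McKelvie, P. Valiant, H. Wang. Improving Pearson's chi-squared test: hypothesis testing of distributions – optimally. arXiv:2310.09408.
- [GP22] S. Gupta, E. Price. Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.
- [GR11] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. Studies in Complexity and Cryptography, 2011.
- [Ham74] F. Hampel. The influence curve and its role in robust estimation. J. Amer. Statist. Assoc., 1974.
- [Har60] T. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.
- [HM13] D. Huang, S. Meyn. Generalized error exponents for small sample universal hypothesis testing. IEEE Trans. Inf. Theory, 2013.
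- [Hub64] P. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
- [Hub65] P. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.
- [Kip23] A. Kipnis. The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.
- [Kip26] A. Kipnis. Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem. arXiv:2607.05223.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.
- [TMB18] B. Tondi, N. Merhav, M. Barni. Detection games under fully active adversaries. arXiv:1802.02850.
- [VPJ26] S. Vallinayagam, A. Pensia, V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

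## A The Optimal Statistic

**Setting.** Let $\langle f,g\rangle=\mathbb E[f(Z)g(Z)]$, with norm $\|\cdot\|$. Let $H$ be the orthogonal complement of the affine functions and $\Pi$ the projection onto $H$, so that $V(f)=\|\Pi f\|^2$. Define

$$\sigma=\max(1,\sqrt\lambda),\qquad\nu=\lambda/\sigma,\qquad w(y)=1+|y-\lambda|/\sigma,\qquad R_0=\lambda\sqrt{mL}.$$

The sublinear regime is $\varepsilon\sigma\ll1$. We have $k=\kappa\nu\sqrt{mL}$, so $k\sigma=\kappa R_0$. Also $P_{\max}:=\max_yP(y)=P(\lfloor\lambda\rfloor)\asymp1/\sigma$.

The identity $\mathbb E[Zf(Z)]=\lambda\mathbb E[f(Z+1)]$ gives

$$\langle y-\lambda,f\rangle=\lambda\,\mathbb E[\Delta f(Z)],\qquad\langle\chi,f\rangle=\lambda^2\,\mathbb E[\Delta^2f(Z)].\tag{3}$$

In particular $\chi\in H$ and $\|\chi\|^2=2\lambda^2$.

**Lemma A.1.** *For every constant $c$, the following hold uniformly in $\lambda$.*

*(a) If $f\in H$ and $s(f)\le1$, then $|\Delta f|\le1$, $|\Delta f(0)|\le\lambda$, $|f|\le\sigma w$, and $\mathbb E[f^2e^{cw}]\lesssim\nu^2$.*

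*(b) $|\chi|\lesssim\sigma^2w^2$ and $\mathbb E[\chi^2e^{cw}]\lesssim\lambda^2$. For $B\ge1$, the function $f_B=\Pi h_{B\sigma}(\cdot-\lambda)$ has $s(f_B)\le4B\sigma$ and $\|f_B-\chi\|\lesssim\lambda/B$.*

*(c) For $|u|\sigma\le1/2$, the likelihood ratio $\Lambda_u(y)=(1+u)^ye^{-\lambda u}$ of $\mathrm{Poi}(\lambda(1+u))$ to $P$ satisfies*

$$|\log\Lambda_u|\le2|u|\sigma w,\qquad\left\|\Lambda_u-1-u(y-\lambda)-\tfrac{u^2}2\chi\right\|\lesssim(u^2\lambda)^{3/2}.$$

*Proof.* The Poisson moment generating function gives $\mathbb Ee^{cw}\lesssim1$. For $\lambda<1$, summing the series gives

$$\mathbb E[e^{cw}1_{Z\ge2}]\lesssim\lambda^2.\tag{4}$$

(a) By (3), $\mathbb E\Delta f(Z)=0$. Any two values of $\Delta f$ differ by at most $1$, so $|\Delta f|\le1$ and $|\Delta f(0)|\le\Pr[Z\ge1]\le\lambda$. Since $\mathbb Ef(Z)=0$, we get $|f(y)|\le\mathbb E|y-Z|\le\sigma w(y)$. This gives the moment bound for $\lambda\ge1$, where $\sigma=\nu$. For $\lambda<1$, use (4) together with $|f(0)|\le\lambda$ and $|f(1)|\le2\lambda$.

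(b) The bounds on $|\chi|$ and $s(f_B)$ are immediate. We have $\Pi(y-\lambda)^2=\chi$ and

$$(y-\lambda)^2-h_{B\sigma}(y-\lambda)=(|y-\lambda|-B\sigma)_+^2\le\sigma^2w^3/B.$$

This settles $\lambda\ge1$. For $\lambda<1$, use (4), noting that at $y\in\{0,1\}$ the displayed difference vanishes and $|\chi|\le2\lambda$.

(c) The first bound follows from $\log\Lambda_u=(y-\lambda)\log(1+u)+\lambda(\log(1+u)-u)$. The orthogonal functions $1$, $y-\lambda$, $\chi$ have inner products $1$, $\lambda u$, $\lambda^2u^2$ with $\Lambda_u$. So the subtracted polynomial is the projection of $\Lambda_u$ onto their span. Its squared norm is $1+\lambda u^2+\lambda^2u^4/2$, while $\|\Lambda_u\|^2=e^{\lambda u^2}$. ∎

**Lemma A.2.** *For all $B$ above an absolute constant,*

$$R_0+k/P_{\max}\le R^*\le R(f_B)\le\left(1+O(1/B+B\kappa)\right)R_0.$$

*In particular $R^*\asymp(1+\kappa)R_0$, and $R^*=(1+o(1))R_0$ when $\kappa\ll1$.*

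*Proof.* By (3) and Cauchy–Schwarz, $\mathbb E\Delta^2f\le\sqrt{2V(f)}/\lambda$. Also

$$\mathbb E\Delta^2f=\sum_{y\ge0}\Delta f(y)\,(P(y-1)-P(y)).$$

The coefficients sum to zero, and by unimodality the positive ones sum to $P_{\max}$. Hence $\mathbb E\Delta^2f\le s(f)P_{\max}$. These two inequalities give the lower bound. The upper bound follows from Lemma A.1(b). ∎

Call a sequence of functions $f$ *regular* if they are convex and $\mathbb E\Delta^2f\gtrsim s(f)/\sigma>0$. For example, $f_B$ is regular for each fixed large $B$. By (3), Cauchy–Schwarz and Lemma A.1(a), a regular $f\in H$ satisfies

$$\|f\|\asymp\nu\,s(f),\qquad\langle\chi,f\rangle\asymp\lambda\|f\|.\tag{5}$$

**Lemma A.3.** *If $k>0$, then $R$ has a minimizer $f\in H$ such that*

$$\|f\|=\frac{\sqrt{2mL}\,\lambda^2}{R^*},\qquad\langle\chi-f,g\rangle\le\frac{k\lambda^2}{R^*}\,s(g)\quad\text{whenever }s(g)<\infty.\tag{6}$$

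*It is kinked Huber, and it is regular if $\kappa\gtrsim1$.*

*Proof.* **Existence.** $R$ is invariant under positive scaling and under adding affine functions. Take a minimizing sequence in $H$ with $\langle\chi,f\rangle=1$. Along it $s(f)$ is bounded. By Lemma A.1(a) and dominated convergence, a subsequence converges pointwise and in norm. Since $s$ is lower semicontinuous, the limit is a minimizer. Scale it to have the norm in (6).

The functional $g\mapsto\sqrt{2mL}\|g\|+ks(g)-R^*\langle\chi,g\rangle/\lambda^2$ is nonnegative on $H$ and zero at $f$. Evaluate it at $f+tg$, use $s(f+tg)\le s(f)+ts(g)$, and let $t\downarrow0$. This gives the inequality in (6) for $g\in H$, with equality for $g=f$. Neither side changes when an affine function is added to $g$.

**Shape.** Let $\eta=\chi-f$ and $F(y)=\mathbb E[\eta(Z)1_{Z>y}]$. Then $F(-1)=0$, and

$$\eta(y)P(y)=F(y-1)-F(y),\qquad\langle\eta,g\rangle=\sum_{y\ge0}F(y)\Delta g(y),\qquad\sum_{y\ge0}F(y)=0.$$

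Taking $\Delta g=1_{F>0}$ in (6) gives $\sum_yF(y)_+\le k\lambda^2/R^*$. Let $v_-=\inf\Delta f$ and $v_+=\sup\Delta f$. Equality in (6) at $g=f$ now forces $\Delta f=v_+$ on $\{F>0\}$ and $\Delta f=v_-$ on $\{F<0\}$. It also forces both sets to be nonempty.

Suppose $[i,j]$ is a finite maximal interval on which $F>0$. Then $\eta(i)<0<\eta(j+1)$. On this interval $\Delta\eta=\Delta\chi-v_+$ is increasing, so $\Delta\chi(j)>v_+$. Hence $\Delta\eta(y)>0$ for all $y\ge j$, and $\eta>0$ beyond $j$. This gives $F(j+1)>0$, a contradiction. So $\{F>0\}=[y_+,\infty)$ for some $y_+$.

Suppose $[i,j]$ is a maximal interval on which $F<0$, with $i\ge1$. Then $\eta(i)>0>\eta(j+1)$, so in the same way $\Delta\chi(i)<v_-$. Hence $\eta$ is decreasing and positive on $[0,i]$. This gives $F(i-1)<0$, again a contradiction. So $\{F<0\}=[0,y_--1]$ for some $y_-\le y_+$.

Thus $f$ is affine on $y\le y_-$ and on $y\ge y_+$. Moreover $\eta=0$ strictly between these points, and $\eta(y_\pm)<0$. So $f\ge\chi$ on $[y_-,y_+]$ with equality in the interior, which gives convexity at the interior points. Convexity at $y_\pm$ holds because $v_\pm$ are the extreme slopes.

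**Regularity.** If $\kappa\gtrsim1$, then $ks(f)/\mathbb E\Delta^2f\le R^*\lesssim\kappa R_0=k\sigma$. ∎

## B Background for Tester Analysis

### B.1 Worst case distributions and depoissonization

Here $S$ is computed from the clean sample. We use the following result [DGPP18, Lemma 19]: if $q$ majorizes $q'$, then any convex symmetric function of the histogram is stochastically at least as large under $q$ as under $q'$. The next lemma is a form of the reduction to flat distributions in [GP22].

**Lemma B.1.** *Fix $\gamma\in(0,1/2)$, and let $f$ be convex and $m$ large. For every $\varepsilon$-far $q$ there is a distribution $q'_j=(1+u_j)/m$ with*

$$\frac1m\sum_j|u_j|=2(1-\gamma)\varepsilon,\qquad\max_j|u_j|\le2\varepsilon/\gamma,$$

*such that $\Pr_q[S\le x]\le\Pr_{q'}[S\le x]$ for all $x$.*

*Proof.* Let $U(i)$ be the sum of the $i$ largest $q_j$, minus $i/m$. This function is concave, vanishes at $0$ and $m$, and has maximum at least $\varepsilon$. So $U(i)\ge(1-\gamma)\varepsilon$ for some $i$ with $\lfloor\gamma m\rfloor\le i\le m-\lfloor\gamma m\rfloor$. Obtain $q'$ from $p$ by moving mass $(1-\gamma)\varepsilon$ evenly from $m-i$ bins to the other $i$. By concavity of $U$, $q$ majorizes $q'$. ∎

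**Lemma B.2.** *Suppose $\Delta f\ge-c$ with $c\ge0$. Let $S'$ be the statistic computed from $N\sim\mathrm{Poi}(n)$ samples. Then*

$$\Pr[S\ge x]\lesssim\Pr[S'\ge x-c\sqrt n],\qquad\Pr[S\le x]\lesssim\Pr[S'\le x+c\sqrt n].$$

*Proof.* Compute $S$ and $S'$ from prefixes of one sample sequence that is independent of $N$. Adding a sample lowers the statistic by at most $c$. Each of the events $0\le N-n\le\sqrt n$ and $0\le n-N\le\sqrt n$ has probability $\Omega(1)$. ∎

### B.2 Tilting and coupling

The mixture $Q$ arises by drawing a uniform sign $\omega$ and then a count from $\mathrm{Poi}(\lambda(1+2\varepsilon\omega))$. Let $\mu(y)$ be the conditional mean of $\omega$ given the count $y$. The *quantile coupling* of two laws writes both as increasing functions of one uniform random variable.

**Lemma B.3.** *Let $\varepsilon\ll1$. Let $\tilde P,\tilde Q$ be laws on the nonnegative integers, and let $(Y_j,Y'_j)_{j\le m}$ be independent draws from their quantile coupling. Suppose that:*

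*(i) $\Pr[\sum_jY_j\ge n]$ and $\Pr[\sum_jY'_j\ge n]$ tend to $1/2$, and $\mathbb E\mu(Y'_1)\to0$;*

*(ii) with probability $1-o(1)$, both $\sum_j\log\frac{\tilde P}{P}(Y_j)$ and $\sum_j\log\frac{\tilde Q}{Q}(Y'_j)$ are at most $K$;*

*(iii) with probability $1-o(1)$, both $\sum_j(Y_j-Y'_j)_+$ and $\sum_j(Y'_j-Y_j)_+$ are at most $2k$.*

*Then for each fixed $\xi>0$, every tester for distance $(1-\xi)\varepsilon$ has failure probability at least $(1/8-o(1))e^{-K}$.*

*Proof.* Draw each sign $\omega_j$ from its conditional law given the count $Y'_j$, and let $q_j\propto1+2\varepsilon\omega_j$. If $\bar\omega$ is the average sign, then

$$\|q-p\|_{TV}=\varepsilon(1-\bar\omega^2)/(1+2\varepsilon\bar\omega).$$

By (i), this is at least $(1-\xi)\varepsilon$ with probability $1-o(1)$. Increasing events of independent variables are positively correlated [Har60], so both totals are at least $n$ with probability at least $1/4-o(1)$. Let $\mathcal G$ be the intersection of these events with those in (ii) and (iii). Then $\Pr[\mathcal G]\ge1/4-o(1)$.

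**Coupling.** Fix a tester with failure probability $\delta'$. Given a histogram $y$ with at least $n$ balls, form a clean sample by drawing $n$ of them without replacement. Let $e_0(y)$ be the largest probability of rejection that an adversary can then cause. Let $e_1(y)$ be the largest probability of acceptance.

On $\mathcal G$, we can turn $Y$ into $Y'$ in at most $2k$ steps, each of which relabels, inserts or deletes one ball, keeping at least $n$ balls throughout. Give every ball an independent uniform rank, and keep the $n$ balls of lowest rank. Each step changes at most one kept ball. Align the two kept multisets and apply the same random permutation to both.

This couples the two samples so that they differ in at most $2k$ positions. Some sequence is then within $k$ replacements of both, so $e_0(Y)+e_1(Y')\ge1$ on $\mathcal G$.

**Change of measure.** Under $P^{\otimes m}$, given that there are at least $n$ balls, the subsample is i.i.d. from $p$. So (ii) gives $\mathbb E[e_0(Y)1_{\mathcal G}]\le e^K\delta'$.

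The law of $(\omega,Y')$ has density $\prod_j\frac{\tilde Q}Q(Y'_j)$ with respect to uniform signs and Poisson counts. Under the latter law the subsample is i.i.d. from $q$, given the signs. So also $\mathbb E[e_1(Y')1_{\mathcal G}]\le e^K\delta'$. Adding the two bounds gives $\Pr[\mathcal G]\le2e^K\delta'$. ∎

## C The Sublinear Regime

### C.1 Upper bound

**Lemma C.1.** *Fix $\xi>0$. Suppose that $f$ is regular, $\varepsilon\sigma\ll1$, and $n^2\varepsilon^2/m\ge(1+\xi)R(f)$. Then, with a suitable threshold, the tester based on $f$ eventually has failure probability at most $\delta$.*

*Proof.* We may assume $f\in H$ and $s(f)=1$, so $\|f\|\asymp\nu$ by (5). Set

$$d=\sqrt{2mL}\,\|f\|,\qquad t=2L/d.$$

Since $R(f)\ge R_0$, we have $\sqrt{L/m}\le\varepsilon^2\lambda$. Hence $t\sigma\lesssim\varepsilon^2\sigma^2\ll1$.

Choose constants $\gamma,\zeta>0$ with $1+2\zeta<(1-\gamma)^2(1+\xi)$. Use the threshold $(1+2\zeta)d+k$. An error requires the clean statistic to satisfy $S\ge(1+2\zeta)d$ under $p$, or $S\le(1+2\zeta)d+2k$ under $q$. We may replace $q$ by the $q'$ of Lemma B.1.

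Let $Z_j\sim\mathrm{Poi}(\lambda(1+u_j))$ be independent with $u_j=O(\varepsilon)$, and let $S'=\sum_jf(Z_j)$. Parts (a) and (c) of Lemma A.1 give

$$\mathbb Ef(Z_j)^2=\|f\|^2+O(\varepsilon\sigma\nu^2),\qquad\mathbb E\left[|f(Z_j)|^3e^{t|f(Z_j)|}\right]\lesssim\sigma\nu^2.$$

By Taylor's theorem,

$$\log\mathbb Ee^{\pm tf(Z_j)}\le\mathbb Ee^{\pm tf(Z_j)}-1=\pm t\,\mathbb Ef(Z_j)+(1+o(1))L/m.$$

The Chernoff bound then gives

$$\Pr\left[\pm(S'-\mathbb ES')\ge(1+\zeta)d\right]\le e^{-(1+2\zeta-o(1))L}\ll\delta.\tag{7}$$

Under $p$ we have $\mathbb ES'=0$. Under $q'$, Lemma A.1(c) and (5) give $\mathbb Ef(Z_j)=(1+o(1))\frac{u_j^2}2\langle\chi,f\rangle$. Since $\sum_ju_j^2\ge4m(1-\gamma)^2\varepsilon^2$,

$$\mathbb ES'\ge(2-o(1))(1-\gamma)^2\frac{n^2\varepsilon^2}m\,\mathbb E\Delta^2f\ge2(1+2\zeta)(d+k).$$

Finally, convexity and Lemma A.1(a) give $\Delta f\ge-\min(1,\lambda)$. So the shift in Lemma B.2 is at most $\min(1,\lambda)\sqrt n\le\nu\sqrt m\ll d$. By (7), both error probabilities are $o(\delta)$. ∎

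### C.2 Lower bound

**Lemma C.2.** *Fix $\xi\in(0,1)$ and let $\varepsilon\sigma\ll1$. Let $f=\chi$, or let $f\in H$ be regular with $\|f\|\le\sqrt2\lambda$. Suppose that*

$$\tfrac12m\varepsilon^4\|f\|^2=((1-\xi)^2+o(1))L.\tag{8}$$

*Then there is $z\in H$ with $\|z-\varepsilon^2f\|\ll\varepsilon^2\|f\|$ such that*

$$\tilde P=P\cdot(1+z),\qquad\tilde Q=\begin{cases}\tilde P&\text{if }f=\chi,\\Q-Pz&\text{otherwise}\end{cases}$$

*are laws with mean $\lambda$ that satisfy (i) and (ii) of Lemma B.3 with $K=(1-\xi)L$.*

*Proof.* From (8), $\sqrt L\lesssim\varepsilon^2\sigma\nu\sqrt m$. Hence $n\ge m\nu^2\gg1$.

**Truncation.** Lemma A.1 and (5) give $|f|\lesssim\sigma^2w^2$ and $\mathbb E[f^2e^{2w}]\lesssim\|f\|^2$. Let $M=(\varepsilon\sigma)^{-1/2}$ and $I=\{w\le M\}$, so that $\|f1_{I^c}\|\lesssim e^{-M}\|f\|$. Define

$$z=\left(\varepsilon^2f-c_0-c_1(y-\lambda)/\sqrt\lambda\right)1_I,$$

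with $c_0,c_1$ chosen so that $z\in H$. The Gram matrix of $1_I$ and $1_I(y-\lambda)/\sqrt\lambda$ tends to the identity, using (4) when $\lambda<1$. Since $f\in H$, it follows that $|c_0|+|c_1|\lesssim\varepsilon^2e^{-M}\|f\|$. This gives the claimed norm bound, and also $\sup|z|\lesssim\varepsilon^2\sigma^2M^2\ll1$.

**The mixture.** Let $\Lambda=Q/P=(\Lambda_{2\varepsilon}+\Lambda_{-2\varepsilon})/2$. By Lemma A.1(c), $\Lambda=1+o(1)$ on $I$, and

$$\|\Lambda-1-2\varepsilon^2\chi\|\ll\varepsilon^2\lambda.\tag{9}$$

Moreover $\Lambda\ge1-o(1)$ everywhere. For $y\le2\lambda+1/\varepsilon$ this follows from $\Lambda\ge(1-4\varepsilon^2)^{y/2}$. For larger $y$ it follows from $\Lambda_{2\varepsilon}\ge e$.

**Condition (i).** We conclude that $\tilde P$ and $\tilde Q$ are laws with mean $\lambda$, whose densities relative to $P$ lie between $1-o(1)$ and $O(e^w)$. They have variance $\Theta(\lambda)$ and third absolute central moment $O(\lambda\sigma)$. By the Berry–Esseen theorem, each total is at least $n$ with probability $1/2+O(\sigma/\sqrt n)=1/2+o(1)$. Also $\mathbb E_Q\mu=0$ and $\|\tilde Q-Q\|_{TV}\to0$. This proves (i).

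**Condition (ii).** In both cases, $(Q-\tilde Q)/P$ is within $o(\varepsilon^2\|f\|)$ of $\varepsilon^2f$ in norm. When $f=\chi$ this uses (9). Write $\tilde Q/Q=1+\theta$. Then $\theta=o(1)$ on $I$, and

$$\mathbb E_Q\theta^2\le(1+o(1))\varepsilon^4\|f\|^2,\qquad\mathbb E_Q[\theta^21_{I^c}]\ll\varepsilon^4\|f\|^2.$$

The quantity $(1+\theta)\log(1+\theta)-\theta$ is $(1/2+o(1))\theta^2$ on $I$ and at most $\theta^2$ everywhere. Also $(1+\theta)\log^2(1+\theta)\le\theta^2$. By (8), the second sum in (ii) therefore has mean at most $((1-\xi)^2+o(1))L$ and variance $O(L)$. The same holds for the first sum, with $z$ in place of $\theta$. Chebyshev's inequality proves (ii). ∎

*Proof of Theorem 1.1.* Passing to subsequences, we may assume $\kappa\ll1$ or $\kappa\gtrsim1$.

For the upper bound we apply Lemma C.1. If $\kappa\gtrsim1$, use the minimizer of Lemma A.3. If $\kappa\ll1$, use $f_B$ and let $B\to\infty$ slowly, which suffices by Lemma A.2.

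For the lower bound, fix $\xi\in(0,1)$ and define $\varepsilon$ by $m\lambda^2\varepsilon^2=(1-\xi)R^*$. We verify the hypotheses of Lemma B.3.

If $\kappa\ll1$, then $f=\chi$ satisfies (8) by Lemma A.2. Lemma C.2 gives (i) and (ii). Condition (iii) is trivial, since $\tilde P=\tilde Q$.

If $\kappa\gtrsim1$, take $f$ from Lemma A.3. By (6) and $R^*\ge R_0$, it satisfies the hypotheses of Lemma C.2, so only (iii) remains. By (9),

$$(\tilde Q-\tilde P)/P=2\varepsilon^2(\chi-f)+z',\qquad z'\in H,\quad\|z'\|\ll\varepsilon^2\lambda.$$

Under the quantile coupling, $\mathbb E(Y'-Y)_+=\sum_y(\Pr[Y'>y]-\Pr[Y>y])_+$. This equals $\mathbb Eg(Y')-\mathbb Eg(Y)$ for some $g$ with $\Delta g\in\{0,1\}$. By Lemma A.1(a), $\|\Pi g\|\lesssim\nu$. Hence (6) gives

$$m\,\mathbb E(Y'-Y)_+\le2m\varepsilon^2\frac{k\lambda^2}{R^*}+o(m\varepsilon^2\lambda\nu)=(2(1-\xi)+o(1))k,$$

where we used $m\varepsilon^2\lambda\nu\le R^*/\sigma\lesssim k$. The same bound holds for $(Y-Y')_+$, because the means agree.

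Each sum in (iii) has variance at most $m\,\mathbb E(Y-Y')^2\lesssim k+m\nu^2$. For $\lambda\ge1$ this follows from the variances of $Y$ and $Y'$. For $\lambda<1$ it follows from (4) and

$$(Y-Y')^2\le|Y-Y'|+Y(Y-1)+Y'(Y'-1).$$

Since $k^2\gtrsim m\nu^2L$ and $m\nu^2\gg1$, the variance is $o(k^2)$. Chebyshev's inequality proves (iii).

So at distance $(1-\xi)^{3/2}\varepsilon_0$, every tester has failure probability at least $(1/8-o(1))\delta^{1-\xi}>\delta$. Let $\xi\to0$. ∎

*Proof of Corollary 1.2.* Item 1 was shown above. The function $f(y)=|y-\lceil\lambda\rceil|$ has $s(f)=2$ and $\mathbb E\Delta^2f=2P_{\max}$. So it is regular, and $R(f)=k/P_{\max}+O(R_0)$ by Lemma A.1(a). For $\kappa\gg1$ this matches the lower bound in Lemma A.2, which gives item 2.

For $\lambda\le1$, both this $f$ and $|y-\lambda|$ equal a positive multiple of $1_{y=0}$ plus an affine function. A direct computation gives

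$$R(f)=\sqrt{2mL(e^\lambda-1-\lambda)}+ke^\lambda.$$

For $\lambda\ll1$ this is $(1+o(1))(R_0+k)$, again matching Lemma A.2. Solving $n^2\varepsilon^2/m=n\sqrt{L/m}+k$ for $n$ gives item 3. ∎

### C.3 The phase transition

Assume the setting of Theorem 1.3. It lies in the sublinear regime, because $\lambda\varepsilon_0^2\asymp\sqrt{L/m}\ll1$. Write $x=(y-\lambda)/\sqrt\lambda$. For Lipschitz $g:\mathbb R\to\mathbb R$, let $s(g)$ be the essential supremum of $g'$ minus its essential infimum. When the denominator is positive, set

$$\mathcal C(g)=\frac{\sqrt2\,\mathrm{sd}(g(G))+\kappa\,s(g)}{\mathbb E[(G^2-1)g(G)]}.$$

Under $P$, the variable $x$ converges in law to $G$ with bounded exponential moments, and $\chi/\lambda=x^2-1-x/\sqrt\lambda$.

**Lemma C.3.** *Let $g$ be fixed, even, convex, nonconstant, and affine on some half-line $[b,\infty)$. Let $f(y)=g(x)$. Then $R(f)/R_0\to\mathcal C(g)$, and the tester based on $f$, with its best threshold, has constant exactly $C_1=\mathcal C(g)$.*

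*Proof.* The limit and the regularity of $f$ follow from the convergence just noted. Lemma C.1 then gives $C_1\le\mathcal C(g)$.

For the converse, let $m\lambda^2\varepsilon^2=(1-\xi)R(f)$. Project $f$ onto $H$ and scale it so that $\|f\|=\sqrt{2mL}\lambda^2/R(f)$. Then (8) holds. Take the laws from Lemma C.2, and note that $ks(f)\asymp\sqrt{mL}\|f\|$. The means of $\sum_jf(Y'_j)$ and $\sum_jf(Y_j)$ differ by

$$2m\varepsilon^2\left(\langle\chi,f\rangle-\|f\|^2\right)+o(ks(f))=(2(1-\xi)+o(1))\,ks(f).$$

Their standard deviations are $O(\sqrt m\|f\|)=o(ks(f))$. With probability $1-o(1)$, subsampling down to $n$ balls removes $o(k)$ of them, which changes the statistic by $o(ks(f))$.

With probability $1-o(1)$, each affine tail of $f$ contains $\Omega(m)$ bins whose counts lie between $\sqrt\lambda$ and $2\sqrt\lambda$ inside it. Since $k\ll m\sqrt\lambda$, the adversary can move $k$ balls between the two tails, in either direction, with every count staying in its tail. This shifts $S$ by exactly $\pm ks(f)$.

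So for any threshold, under one of the two tilted laws, with probability $1/2-o(1)$ there are at least $n$ balls and the adversary forces an error. The change of measure in Lemma B.3 gives failure probability $\Omega(\delta^{1-\xi})$ at distance $(1-\xi)\varepsilon$. Let $\xi\to0$. ∎

*Proof of Theorem 1.3.* First we show that $\liminf R^*/R_0\ge\inf_g\mathcal C(g)$. Write the minimizers of Lemma A.3 as piecewise linear functions of $x$, scaled to have $s(g)=1$. By Lemma A.1(a), they are $1$-Lipschitz and bounded by $O(1+|x|)$. So every subsequence has a further subsequence that converges locally uniformly. The limit has $s(g)\le1$. The standard deviations and denominators converge, and the denominators stay away from zero by regularity. The inequality follows.

It remains to minimize $\mathcal C$. Let

$$\eta_b(x)=x^2-g_b(x)=(|x|-b)_+(|x|+b-v_b).$$

The number $v_b$ is a weighted average of $G+b$ over $G>b$, so $v_b>2b$. Thus $\eta_b$ is first negative and then positive on $(b,\infty)$, and $\mathbb E[\eta_b(G)1_{G>b}]=0$ by the choice of $v_b$.

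It follows that $F(x)=\mathbb E[\eta_b(G)1_{G>x}]$ is odd, zero on $[-b,b]$, and positive on $(b,\infty)$, with $\int_b^\infty F=W_b$. For every Lipschitz $g$,

$$\mathbb E[(G^2-1)g(G)]=\mathrm{Cov}(g_b(G),g(G))+\int Fg'\le D_b\,\mathrm{sd}(g(G))+W_b\,s(g).$$

For nonconstant $g$, equality holds exactly when $g$ is a positive multiple of $g_b$ plus a constant. So at $\kappa=\kappa_b:=\sqrt2W_b/D_b$ these are the only minimizers of $\mathcal C$, and the minimum is $\sqrt2/D_b$.

At $b=0$ we compute

$$v_0=\sqrt{\pi/2},\qquad W_0=\frac{4-\pi}{2\sqrt{2\pi}},\qquad D_0=\sqrt{(\pi-2)/2},$$

so $\kappa_0=\kappa_*$. As $b\to\infty$, we have $W_b\le\mathbb E(G-b)_+^3\to0$, while $D_b$ stays bounded away from zero. By continuity, every $\kappa\in(0,\kappa_*)$ equals $\kappa_b$ for some $b>0$. Neither $|x|$ nor a Huber loss is then a minimizer.

Now let $\kappa\ge\kappa_*$. We have $\mathbb E[(G^2-1)g(G)]=\mathbb E[Gg'(G)]\le s(g)/\sqrt{2\pi}$, with equality for $g=|x|$. So $|x|$ minimizes both the value of $\mathcal C$ at $\kappa_*$ and the coefficient of $\kappa$ in $\mathcal C$. It therefore minimizes $\mathcal C$, with value $\sqrt{\pi-2}+\sqrt{2\pi}\kappa$. Theorem 1.1 and Lemma C.3 complete the proof. ∎

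## D The Linear Regime

### D.1 The limiting problem

Let $\mathcal P=N(0,1)$ and $\mathcal Q=\frac12N(a,1)+\frac12N(-a,1)$. Their log-likelihood ratio $\ell(x)=\log\cosh(ax)-a^2/2$ is strictly convex.

Write $\mathcal W$ for the Wasserstein-1 distance, which is the $L^1$ distance between distribution functions. Both laws are symmetric and $|G+a|$ stochastically dominates $|G|$, so $\mathcal W(\mathcal P,\mathcal Q)=4\rho_*(a)$.

**Lemma D.1.** *The function $J(a,\cdot)$ is continuous on $(0,\infty)$. For $0\le\rho<\rho_*(a)$ it is positive, and (2) has a maximizer $(r,g)$ with $g$ as described in Theorem 1.4. The laws $\hat{\mathcal P}\propto\mathcal Pe^{rg}$ and $\hat{\mathcal Q}\propto\mathcal Qe^{-(1-r)g}$ satisfy*

$$\mathrm{KL}(\hat{\mathcal P}\|\mathcal P)=\mathrm{KL}(\hat{\mathcal Q}\|\mathcal Q)=J(a,\rho),\qquad\mathcal W(\hat{\mathcal P},\hat{\mathcal Q})\le4\rho.$$

*Proof.* With $\psi=r(1-r)g$, the objective in (2) is

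$$\Phi(r,\psi)=-(1-r)\log\mathbb E_{\mathcal P}e^{\psi/(1-r)}-r\log\mathbb E_{\mathcal Q}e^{-\psi/r}-4\rho\,\mathrm{Lip}(\psi).$$

By Hölder's inequality, the first two terms sum to at most $-\log\int\mathcal P^{1-r}\mathcal Q^r$, with equality for $g=\ell$. This bound is at most $a^2/2$. So $J(a,\cdot)$ is finite and convex, and hence continuous on $(0,\infty)$. Taking $r=1/2$ and $\psi=t|x|$ with small $t>0$ shows that $J>0$ for $\rho<\rho_*$. Jensen's inequality shows that $J(a,\rho_*)=0$.

**Existence.** For $\rho=0$, take $g=\ell$ and the $r\in(0,1)$ that minimizes $\int\mathcal P^{1-r}\mathcal Q^r$.

For $\rho>0$, take a maximizing sequence with $\psi(0)=0$ and $\Phi>0$. It has $\mathrm{Lip}(\psi)\le a^2/(8\rho)$. So along a subsequence, $r$ converges and $\psi$ converges locally uniformly to some $\psi_\infty$. If $r\to0$, the first term of $\Phi$ has limit at most $-\mathbb E_{\mathcal P}\psi_\infty$, and the second has limit superior at most $\inf\psi_\infty$. This contradicts $J>0$. The case $r\to1$ is symmetric. Hence the limit is a maximizer.

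**Optimality conditions.** At fixed $\psi$,

$$\partial_r\Phi=\mathrm{KL}(\hat{\mathcal Q}\|\mathcal Q)-\mathrm{KL}(\hat{\mathcal P}\|\mathcal P),$$

so the two divergences agree. Perturbing $\psi$ by an even Lipschitz function $\varphi$ gives

$$\mathbb E_{\hat{\mathcal Q}}\varphi-\mathbb E_{\hat{\mathcal P}}\varphi\le4\rho\,\mathrm{Lip}(\varphi),\tag{10}$$

and rescaling $\psi$ gives equality for $\varphi=\psi$. Substituting this equality into $\Phi$ yields

$$J=(1-r)\mathrm{KL}(\hat{\mathcal P}\|\mathcal P)+r\,\mathrm{KL}(\hat{\mathcal Q}\|\mathcal Q).$$

The function $F(x)=(\hat{\mathcal Q}-\hat{\mathcal P})((x,\infty))$ is odd, and the left side of (10) is $\int F\varphi'$. Taking $\varphi'=\operatorname{sign}F$ gives $\mathcal W(\hat{\mathcal P},\hat{\mathcal Q})=\int|F|\le4\rho$.

**Shape.** Let $\rho>0$ and $v=\mathrm{Lip}(g)$, which is positive because $J>0$. Equality in (10) shows that $F\not\equiv0$ and that $g'=v$ on $\{F>0\}$. Add a constant to $g$ so that $\hat{\mathcal Q}/\hat{\mathcal P}=e^\eta$ with $\eta=\ell-g$. Then $F'$ has the sign of $-\eta$.

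Suppose a component of $\{F>0\}$ has a finite right endpoint $x_3$. Since $F$ tends to zero at both of its ends, the component contains points $x_1<x_2$ with $\eta(x_1)<0<\eta(x_2)$. There $\eta'=\ell'-v$ is increasing, so $\ell'(x_2)>v$. Hence $\eta>0$ on $[x_2,\infty)$, which gives $F(x_3)>0$, a contradiction.

So $\{F>0\}=(b,\infty)$. By oddness, $b\ge0$ and $F=0$ on $[-b,b]$. If $b>0$, then $g=\ell$ on $[-b,b]$. Beyond $b$ its slope is $v=\mathrm{Lip}(g)$, so $g$ is convex. Up to an additive constant, it has the stated form.

Finally, let $\rho\uparrow\rho_*$, so that $J\to0$. By Pinsker's inequality, $\log(\hat{\mathcal P}/\mathcal P)$ and $-\log(\hat{\mathcal Q}/\mathcal Q)$ tend to zero in measure on compact sets. These functions are convex, so they tend to zero pointwise. Hence $\eta(0)\to-a^2/2$, which rules out $b>0$. ∎

### D.2 Proof of Theorem 1.4

Here $\lambda\to\infty$, and we again write $x=(y-\lambda)/\sqrt\lambda$. Under $\mathrm{Poi}(\lambda+\theta\sqrt\lambda)$, the variable $x$ converges in law to $G+\theta$ with bounded exponential moments, uniformly for bounded $\theta$.

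**Upper bound.** Take $(r,g)$ from Lemma D.1, let $v=\mathrm{Lip}(g)$, and use a threshold $\tau m$. The adversary moves $S$ by at most $2kv/\sqrt\lambda=(2\rho v+o(1))m$. The shift in Lemma B.2 is at most $v\sqrt m=o(m)$. By the Chernoff bound, the error under $p$ is at most $e^{(A_0+o(1))m}$, where

$$A_0=-r(\tau-2\rho v)+\log\mathbb Ee^{rg(G)}.$$

For the alternatives we use log-concavity, as in Gaussian signal detection [Bur79]. Convolutions of log-concave functions are log-concave [Pré73]. So $\Gamma(\theta)=\log\mathbb Ee^{-(1-r)g(G+\theta)}$ is even and concave.

For the $q'$ of Lemma B.1, the numbers $\theta_j=u_j\sqrt\lambda$ are bounded, and $\frac1m\sum_j|\theta_j|\to(1-\gamma)a$. Jensen's inequality gives $\frac1m\sum_j\Gamma(\theta_j)\le\Gamma((1-\gamma)a)+o(1)$. Letting $\gamma\to0$, the error under every $\varepsilon$-far $q$ is at most $e^{(A_1+o(1))m}$, where

$$A_1=(1-r)(\tau+2\rho v)+\Gamma(a).$$

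For every $\tau$ we have $(1-r)A_0+rA_1=-J(a,\rho)$. Choose $\tau$ so that $A_0=A_1$.

**Lower bound for $\rho<\rho_*$.** Let $\rho'=0$ if $\rho=0$, and otherwise fix $\rho'\in(0,\rho)$. Take the laws of Lemma D.1 at $(a,\rho')$. They have the form $\hat{\mathcal P}=\mathcal Pe^{\varphi_0}$ and $\hat{\mathcal Q}=\mathcal Pe^{\varphi_1}$, with $\varphi_0,\varphi_1$ even and Lipschitz. Define

$$\tilde P(y)\propto P(y)e^{\varphi_0(x)+c_0x},\qquad\tilde Q(y)\propto P(y)e^{\varphi_1(x)+c_1x},$$

where $c_0,c_1$ make both means equal to $\lambda$. The mean of $x$ is increasing in $c_i$, and it converges to a strictly increasing function that vanishes at $0$. So $c_i\to0$. In the variable $x$, these laws converge to $\hat{\mathcal P}$ and $\hat{\mathcal Q}$ with bounded exponential moments.

Apply Lemma B.3 with $\varepsilon'=\varepsilon/(1-\xi)$ in place of $\varepsilon$, and let $a'=a/(1-\xi)$. The functions $\log\Lambda_{\pm2\varepsilon'}$ are affine in $x$ and converge to $\pm a'x-a'^2/2$. We check the three conditions.

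(i) The Berry–Esseen theorem handles the totals. Also $\mu\to\tanh(a'x)$, which has mean zero under the symmetric law $\hat{\mathcal Q}$.

(ii) Let $\mathcal Q'$ be the Gaussian mixture with parameter $a'$. By Chebyshev's inequality we may take

$$K=m\left(\max\{J(a,\rho'),\mathrm{KL}(\hat{\mathcal Q}\|\mathcal Q')\}+\xi\right).$$

(iii) If $\rho=0$, then $\tilde P=\tilde Q$. Otherwise each sum has variance $O(n)$ and mean

$$\tfrac12m\sqrt\lambda\left(\mathcal W(\hat{\mathcal P},\hat{\mathcal Q})+o(1)\right)\le(2\rho'+o(1))\sqrt{nm},$$

whereas $2k=(2\rho+o(1))\sqrt{nm}$.

As $\xi\to0$ we have $K/m\to J(a,\rho')$. Letting $\rho'\to\rho$ proves item 2.

**Lower bound for $\rho>\rho_*$.** Choose $\xi$ so small that $\rho>\rho_*(a')$. Apply Lemma B.3 at $\varepsilon'$ with $\tilde P=P$, $\tilde Q=Q$ and $K=0$. Conditions (i) and (iii) follow as above, because $\mathcal W(\mathcal P,\mathcal Q')=4\rho_*(a')<4\rho$. ∎

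## E The Superlinear Regime

*Proof of Theorem 1.5.* **Upper bound.** We follow the union bound of [GP22]. Let $T$ be the TV distance between the empirical distribution and $p$. The adversary changes $T$ by at most $k/n$.

For clean samples, apply Hoeffding's inequality to all $2^m$ subsets under $p$, and to one witnessing subset under $q$. This gives

$$\Pr_p\left[T>\sqrt{\tfrac{L+m}{2n}}\right]\le\delta,\qquad\Pr_q\left[T\le\varepsilon-\sqrt{\tfrac L{2n}}\right]\le\delta.$$

So the tester succeeds at $\varepsilon=\varepsilon_0+\sqrt{m/(2n)}=(1+o(1))\varepsilon_0$.

**Lower bound.** Obtain $p_t$ from $p$ by moving mass $t$ evenly from the last $\lceil m/2\rceil$ bins to the others. Fix $\xi\in(0,1)$, and set

$$\varepsilon=(1-\xi)\varepsilon_0,\qquad t=(1-\xi)\sqrt{L/(2n)}.$$

Then $p_\varepsilon$ is $\varepsilon$-far from $p$, and $\|p_t-p_{\varepsilon-t}\|_{TV}=(1-\xi)2k/n$. By Markov's inequality, samples of size $n$ from $p_t$ and $p_{\varepsilon-t}$ can be coupled to differ in at most $2k$ positions with probability at least $\xi$. On that event the adversary can make them identical.

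Under $p_t$, the log-likelihood ratio of the sample against $p$ has mean $(2+o(1))nt^2=((1-\xi)^2+o(1))L$ and variance $O(L)$. The same holds under $p_{\varepsilon-t}$ against $p_\varepsilon$. So both are at most $(1-\xi)L$ with probability $1-o(1)$. Changing measure as in Lemma B.3, every tester has failure probability at least $(\xi/2-o(1))\delta^{1-\xi}>\delta$. Let $\xi\to0$. ∎
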